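# Likelihood Inference for Latent Variable Scaling Laws under a Necessary and Sufficient Design Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai et al. (2025) model the benchmark scores of large language models (LLMs) by a beta regression with latent family effects. They prove that the marginal maximum likelihood estimator is consistent and asymptotically normal when the family sizes and the number of benchmarks are fixed, assuming identifiability, nonsingular information and several moment bounds. We show that, for bounded covariates and nondegenerate parameters, the problem is governed by the smallest eigenvalue $\kappa$ of an explicit design matrix. The model is identifiable exactly when $\kappa>0$. For a fixed number $J$ of benchmarks, consistent estimation is possible exactly when $\kappa\to\infty$, and maximum likelihood then attains the optimal rate. The studentized estimator is normal up to an error $CJ^A\kappa^{-1/2+\tau}$ over all convex sets, for every $\tau>0$. This bound holds for all family sizes, even when one family contains almost every LLM, and the exponent $1/2$ cannot be improved.

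## 1 Introduction

LLMs are released in families whose members share an architecture and a training recipe. A scaling law fitted across families must separate the effect of scale from the effect of the family. Its practical value depends on whether the reported uncertainty is valid for the irregular collections of models found on leaderboards.

### 1.1 Motivating Application and Dataset

Cai et al. (2025) give each family a Gaussian vector of latent skills, let the skills vary linearly with covariates such as log model size, and link them to beta distributed scores. They fit this *scaling model* to 285 LLMs from 170 families on 12 benchmarks. Their inference rests on their Theorems 1 and 2, which give consistency and asymptotic normality as the number $N$ of families grows.

Those theorems leave three questions open. First, identifiability and nonsingularity of the information are assumed. As stated, the identifiability assumption asks each family to determine the parameter on its own. With $p$ covariates, this fails for any family with at most $p$ members, and hence for most families in the application. Second, family sizes and the number of benchmarks are held fixed, although both grow as checkpoints and benchmarks are released. Third, the error of the normal approximation is not quantified.

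Recent general results do not settle these questions. Gao, Mo and Lyu (2026) treat random intercept models with canonical links in which every cluster grows. Cui and Xu (2026a) treat unclustered latent variable models with many items and concave log-likelihoods. In the scaling model, small and large families coexist, and a positive guessing parameter makes the log-likelihood nonconcave. Appendix A gives a fuller comparison.

### 1.2 Our Contribution

We replace the assumptions on the likelihood by a condition on one number $\kappa$, computed from the covariates. We prove that this condition is necessary for any estimator to be consistent. We then give a finite-sample normal approximation for the global maximizer of the likelihood, with the best possible exponent of $\kappa$ up to an arbitrarily small loss.

The approximation places no restriction on the family sizes. In particular, the family scores need not satisfy a Lindeberg condition, and the observed information need not concentrate around its mean. The number of benchmarks may grow as a small power of $\kappa$. Finally, we locate the point at which joint Wald inference in the original parameters breaks down, and give coordinates in which it remains valid.

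Section 2 describes the model and states the main theorems. Section 3 returns to the original parameters, and Section 4 concludes. Related work and all proofs are in the supplement.

## 2 Methodology

### 2.1 Setup for the Latent Variable Model

Family $l\in[N]$ contains $n_l\ge1$ LLMs, and $n=\sum_ln_l$. Its $i$-th member has a nonrandom covariate $x_{li}\in\mathbb R^p$, where $p\ge0$, and scores $Y_{lij}$ for $j\in[J]$. The family abilities $\alpha_l\in\mathbb R^K$ are independent $\mathcal N(0,\Sigma)$. Given the abilities, the scores are independent, with

$$
Y_{lij}\sim \mathrm{Beta}\big(\phi_j\mu_j(\eta_{lij}),\ \phi_j\{1-\mu_j(\eta_{lij})\}\big),\qquad \eta_{lij}=\lambda_j^\top(\alpha_l+\beta^\top x_{li})+b_j. \tag{1}
$$

Here $\mu_j=\gamma_j+(1-\gamma_j)\sigma$, the function $\sigma$ is logistic, and the guessing parameter $\gamma_j$ is known.

Let $z_{li}=(1,x_{li}^\top)^\top$. Write $\bar x_l,\bar z_l$ for the family averages and $\tilde x_{li}=x_{li}-\bar x_l$. Define

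$$
W_l=\sum_i\tilde x_{li}\tilde x_{li}^\top,\qquad D_l=\bar z_l\bar z_l^\top+\begin{pmatrix}0&0\\0&W_l\end{pmatrix},\qquad D=\sum_lD_l,\qquad \kappa=\lambda_{\min}(D). \tag{2}
$$

Thus $D$ counts each family mean once and all variation within families in full. Always $\kappa\le N$. We have $\kappa\asymp N$ if, for example, the family means are bounded and have a uniformly nondegenerate empirical covariance.

### 2.2 Estimation

As in Cai et al. (2025), each skill $k$ has a nonempty set of anchor benchmarks that load only on that skill, and $\Sigma$ has unit diagonal. Label the benchmarks so that benchmark $k$ is an anchor for skill $k$. Let $\xi\in\mathbb R^d$ collect the free entries of $(\Lambda,\beta,b,\phi,\Sigma)$, where $\Lambda=(\lambda_1,\dots,\lambda_J)^\top$. Set

$$
\Xi(M)=\big\{\xi:\ \|\xi\|_\infty\le M,\ \ \min_k\lambda_{kk}\ge 1/M,\ \ \min_j\phi_j\ge 1/M,\ \ \lambda_{\min}(\Sigma)\ge 1/M\big\}.
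$$

The three lower bounds, which exclude degenerate models, are additions to their feasible set. Let $f_l$ be the marginal density of the scores of family $l$, and put $\ell_l=\log f_l$ and $\ell=\sum_l\ell_l$. The estimator $\hat\xi$ is any measurable maximizer of $\ell$ over $\Xi(M)$. The following is assumed throughout.

**Assumption 1.** For some $M>2$, the true parameter satisfies $\xi^*\in\Xi(M/2)$, all $\|x_{li}\|\le M$, and all $\gamma_j\in[0,1-1/M]$.

It is useful to measure each skill on the scale of its anchor. With $\Lambda_0=\mathrm{diag}(\lambda_{11},\dots,\lambda_{KK})$, put

$$
m=(b_1,\dots,b_K)^\top,\quad B=\beta\Lambda_0,\quad \Omega=\Lambda_0\Sigma\Lambda_0,\quad a_j=\Lambda_0^{-1}\lambda_j,\quad c_j=b_j-a_j^\top m. \tag{3}
$$

Let $\Gamma=(m,B^\top)^\top$, and let $\psi$ collect $\phi$ and the free entries of $(a_j,c_j)_{j>K}$. The *anchor coordinates* are $\omega=(\Gamma,\Omega,\psi)\in\mathbb R^d$. The map $\xi\mapsto\omega$ is smooth with a smooth inverse. We write $\hat\omega$ for the image of $\hat\xi$, and $\hat H=-\nabla_\omega^2\ell(\hat\omega)$ for the observed information.

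### 2.3 Theoretical Properties

We begin with the two properties that were previously assumed. Let $\mathcal I$ be the Fisher information of the whole sample in the coordinates $\omega$.

**Proposition 1.** *The parameter is identifiable if and only if $\kappa>0$. Moreover,*
$$C^{-1}J^{-A}\kappa\le\lambda_{\min}(\mathcal I)\le CJ\kappa,$$
*where $A$ depends only on $(K,p)$ and $C$ only on $(K,p,M)$.*

No replication is needed. The proposition covers $J=K$ with one LLM per family, where a Gaussian factor model with unknown noise variances would not be identifiable.

**Theorem 1.** *Fix $K,p,M,J$, and consider any sequence of designs.*

*(a) If $\kappa\to\infty$, then $\|\hat\xi-\xi^*\|=O_p(\kappa^{-1/2})$, and the errors of $\hat\Lambda,\hat\phi,\hat\Sigma$ are $O_p(N^{-1/2})$, uniformly over $\xi^*\in\Xi(M/2)$.*

*(b) No estimator has error $o_p\{(1+\kappa)^{-1/2}\}$ at every point of a nonempty open subset of $\Xi(M/2)$.*

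*In particular, a consistent estimator exists if and only if $\kappa\to\infty$.*

The main result shows that the same condition gives valid inference. For a random vector $T\in\mathbb R^d$ and $Z\sim\mathcal N(0,I_d)$, let
$$
d_c(T)=\sup_{\mathcal C\text{ Borel convex}}|\mathbb P(T\in\mathcal C)-\mathbb P(Z\in\mathcal C)|.
$$
Square roots of matrices are symmetric, and we set $\hat H^{1/2}=0$ if $\hat H$ is not positive definite.

**Theorem 2.** *(a) There is an exponent $A=A(K,p)$ with the following property. For every $\tau\in(0,1/2)$ there is $C=C(K,p,M,\tau)$ such that, for all $N$, $J$, $n_1,\dots,n_N$ and all covariates with $\kappa>0$,*

$$
d_c\big\{\hat H^{1/2}(\hat\omega-\omega^*)\big\}\le CJ^A\kappa^{-1/2+\tau}. \tag{4}
$$

*The same bound holds for the Kolmogorov distance between $2\{\ell(\hat\omega)-\ell(\omega^*)\}$ and $\chi^2_d$.*

*(b) There is $c>0$ such that, for every large $N$, some design with $K=J=1$, $p=0$ and $\kappa=N$ makes the left side of (4) at least $c\kappa^{-1/2}$.*

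The family sizes enter (4) only through $\kappa$. When $J$ is fixed and $\kappa\asymp N$, the error is $O(N^{-1/2+\tau})$ whether the families are singletons, have sizes $2^l$, or include one family larger than all the others combined. Also, $\kappa$ may diverge arbitrarily slowly relative to $N$ and $n$.

## 3 Inference for the Original Parameters

The entries of $\xi$ are the quantities usually reported. Let $\mathcal I_\xi$ and $\hat H_\xi$ denote the Fisher and observed information in these coordinates, and let $W=\sum_lW_l$.

**Corollary 1.** *Fix $K,p,M,J$ and $\xi^*$, and suppose $\kappa\to\infty$.*

*(a) For every coordinate $a$, $(\hat\xi_a-\xi_a^*)/\{(\hat H_\xi^{-1})_{aa}\}^{1/2}\to_d\mathcal N(0,1)$. For the coordinate $b_j$ we require $\lambda_j^*\ne0$.*

*(b) If the $n_l$ are bounded, then $\mathcal I_\xi^{1/2}(\hat\xi-\xi^*)\to_d\mathcal N(0,I_d)$.*

*(c) The Wald statistic $(\hat\xi-\xi^*)^\top\hat H_\xi(\hat\xi-\xi^*)$ converges in law to $\chi^2_d$ if $n=o(N\kappa)$. It diverges in probability if $\beta^*\neq0$ and $\lambda_{\min}(W)/N^2\to\infty$.*

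When $\mathcal I_\xi/N$ has a nonsingular limit, part (b) gives the conclusion of Theorem 2 of Cai et al. (2025). For designs with $\kappa\asymp N$ and $\lambda_{\min}(W)\asymp n$, part (c) places the threshold for joint Wald inference at $n\asymp N^2$. Beyond it, if $\beta^*\ne0$, the coverage of the usual ellipsoid for $\xi$ tends to zero. The ellipsoid for $\omega$ and the likelihood ratio region remain valid by Theorem 2.

## 4 Conclusion and Future Work

For a fixed set of benchmarks, likelihood inference in the scaling model is valid whenever consistent estimation is possible at all. Several questions remain. We have not optimized $A$, so (4) does not cover $J$ comparable to $N$. We do not know whether the factor $\kappa^\tau$ can be removed. Missing scores, unbounded covariates and non-Gaussian abilities are outside the present results.

## 5 Significance Statement

Leaderboards mix isolated models with large families of related ones. One eigenvalue, computable before fitting, determines whether a latent skill scaling law can be learned from such data. The same number controls the accuracy of the resulting confidence regions, however uneven the families are.

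## References

Ahmad, W., Murphy, E. and Krylov, V. A. (2025). Similarity-based outlier detection for noisy object re-identification using beta mixtures. arXiv:2509.08926.

Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *J. Comput. System Sci.* 74.

Ball, K. (1993). The reverse isoperimetric problem for Gaussian measure. *Discrete Comput. Geom.* 10.

Barndorff-Nielsen, O. (1965). Identifiability of mixtures of exponential families. *J. Math. Anal. Appl.* 12.

Bentkus, V. (2003). On the dependence of the Berry–Esseen bound on dimension. *J. Statist. Plann. Inference* 113.

Burkholder, D. L. (1988). Sharp inequalities for martingales and stochastic integrals. *Astérisque* 157–158.

Cai, P., Cui, C., Maia Polo, F., Somerstep, S., Choshen, L., Yurochkin, M., Sun, Y., Tan, K. M. and Xu, G. (2025). A latent variable framework for scaling laws in large language models. arXiv:2512.06553.

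Cox, D. R. and Reid, N. (1987). Parameter orthogonality and approximate conditional inference. *JRSS B* 49.

Cui, C. and Xu, G. (2026a). Marginal maximum likelihood estimation and asymptotic theory for latent variable models in high dimensions. arXiv:2609.16653.

Cui, C. and Xu, G. (2026b). Identifiability of latent variable models with flexible latent distributions. arXiv:2611.23052.

Drygas, H. (1976). Weak and strong consistency of the least squares estimators in regression models. *Z. Wahrsch. Verw. Gebiete* 34.

Ekvall, K. O. and Bottai, M. (2025). Uniform inference in linear mixed models. arXiv:2507.19633.

Ekvall, K. O. and Jones, G. L. (2020). Consistent maximum likelihood estimation using subsets with applications to multivariate mixed models. *Ann. Statist.* 48.

Fahrmeir, L. and Kaufmann, H. (1985). Consistency and asymptotic normality of the maximum likelihood estimator in generalized linear models. *Ann. Statist.* 13.

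Fang, X. and Röllin, A. (2015). Rates of convergence for multivariate normal approximation with applications to dense graphs and doubly indexed permutation statistics. *Bernoulli* 21.

Gao, Z., Mo, H. and Lyu, Z. (2026). Asymptotic theory for restricted maximum likelihood estimators in generalized linear mixed models. arXiv:2609.13862.

Gelfand, A. E., Sahu, S. K. and Carlin, B. P. (1995). Efficient parametrisations for normal linear mixed models. *Biometrika* 82.

Götze, F. (1991). On the rate of convergence in the multivariate CLT. *Ann. Probab.* 19.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory.* Springer.

Jiang, J. (2013). The subset argument and consistency of MLE in GLMM: answer to an open problem and beyond. *Ann. Statist.* 41.

Jiang, J., Wand, M. P. and Bhaskaran, A. (2022). Usable and precise asymptotics for generalized linear mixed model analysis and design. *JRSS B* 84.

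Louis, T. A. (1982). Finding the observed information matrix when using the EM algorithm. *JRSS B* 44.

Lyu, Z. and Welsh, A. H. (2021). Increasing cluster size asymptotics for nested error regression models. arXiv:2101.08951.

Sweeting, T. J. (1980). Uniform asymptotic normality of the maximum likelihood estimator. *Ann. Statist.* 8.

# Supplement

## A Related Work

**Latent variable models.** The model and the estimator are due to Cai et al. (2025). Cui and Xu (2026a) prove itemwise asymptotic normality of marginal maximum likelihood when the number of items grows polynomially. They allow more items than we do, as well as non-Gaussian latent variables. Their setting has concave item log-likelihoods and no clusters, covariates or unknown precisions. Cui and Xu (2026b) show that exact identifiability fails for binary responses with an unrestricted latent law. For two-component beta mixtures, Ahmad, Murphy and Krylov (2025) note the obstruction caused by integer shifts of the shape parameters, which also appears in Lemma 1.

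**Mixed models.** Jiang, Wand and Bhaskaran (2022) obtain precise limits for generalized linear mixed models whose cluster sizes grow more slowly than the number of clusters. Lyu and Welsh (2021), for linear models, and Gao, Mo and Lyu (2026) need no relative growth condition, but require the smallest cluster to grow. The latter result concerns a root of the score equation and assumes convergence of the normalized information. Ekvall and Bottai (2025) give finite-sample results for linear mixed models. Eigenvalue criteria for regression without latent effects are classical (Drygas 1976; Fahrmeir and Kaufmann 1985), as is normalization by a random observed information (Sweeting 1980).

**Techniques.** The proofs draw on the following ideas:

- hierarchical centering (Gelfand, Sahu and Carlin 1995);
- identification of exponential family mixtures by Laplace transforms (Barndorff-Nielsen 1965);
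- parameter orthogonalization (Cox and Reid 1987) and the derivative identities of Louis (1982);
- separation of parameters through subsets of the data (Jiang 2013; Ekvall and Jones 2020);
- barycentric spanners (Awerbuch and Kleinberg 2008);
- moment bounds for likelihood ratio fields (Ibragimov and Has'minskii 1981);
- Stein's method for convex sets with a recursive bound (Götze 1991; Fang and Röllin 2015).

## B Proof of Theorems 1–2

Sections B.2–B.3 give estimates for one family that are uniform in its size. Section B.4 conditions on the abilities of a few influential families and localizes the estimator. Sections B.5–B.6 prove the theorems.

### B.1 Conventions and Tools

Constants $c,C>0$ depend on $(K,p,M)$, and from Section B.4 onward also on $\tau$. Constants $C_r$ may depend on $r$ as well. Exponents $A$ depend only on $(K,p)$. All may change between occurrences. Note that $d\le CJ$. Matrix norms are Frobenius unless marked otherwise. For a symmetric matrix $V$, write $V[\epsilon]=\epsilon^\top V\epsilon$.

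For some $M'=M'(K,M)$, the image of $\Xi(M)$ lies in the convex set
$$\mathcal O=\{\omega:\|\omega\|_\infty\le M',\ \Omega\succeq I/M',\ \min_j\phi_j\ge1/M'\}.$$
Under Assumption 1 this image contains a ball of radius $c$ about $\omega^*$. Lemmas 1–3 hold for any true value $\omega^*\in\mathcal O$ and any fixed $M'$.

Put $v_l=\Lambda_0\alpha_l+\Gamma^\top\bar z_l$. Then (1) becomes
$$
v_l\sim\mathcal N(\Gamma^\top\bar z_l,\Omega),\qquad \theta_{li}=v_l+B^\top\tilde x_{li},\qquad \eta_{lij}=a_j^\top\theta_{li}+c_j .
$$
For $k\le K$, $a_k$ is the $k$-th unit vector and $c_k=0$. Below, $v_l$ and $\theta_{li}$ are the realized values under $\omega^*$. For a direction $\epsilon\in\mathbb R^d$, with blocks indicated by subscripts, define

$$
\begin{aligned}
|\epsilon|_l^2&=\max_i\|\epsilon_\Gamma^\top z_{li}\|^2+\|\epsilon_\Omega\|^2+\|\epsilon_\psi\|^2,\\
\|\epsilon\|_l^2&=\mathrm{tr}(\epsilon_\Gamma^\top D_l\epsilon_\Gamma)+\|\epsilon_\Omega\|^2+n_l\|\epsilon_\psi\|^2,\\
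Q_{li}(\epsilon)&=\|\epsilon_B^\top\tilde x_{li}\|^2+\sum_j\{(\epsilon_{c_j}+\epsilon_{a_j}^\top\theta_{li})^2+\epsilon_{\phi_j}^2\}.
\end{aligned}
$$

Let $Q_l=\sum_iQ_{li}$ and $\rho_l(\epsilon)^2=Q_l(\epsilon)+|\epsilon|_l^2$. Directly from the definitions,
$$
|\epsilon|_l\le C\min(\|\epsilon\|,\|\epsilon\|_l),\qquad \rho_l(\epsilon)\le C(1+\|v_l\|)\min(\|\epsilon\|_l,\sqrt{n_l}\,|\epsilon|_l).
$$

A random variable $X\ge1$ attached to family $l$ is *controlled* if
$$\mathbb E(X^r\mid v_l)^{1/r}\le C_rJ^Ae^{C\|v_l\|}\qquad\text{for all }r\ge2.$$
The bound must not depend on $n_l$. Sums and products of a bounded number of controlled variables are controlled, and so are sums over $j\in[J]$. The letter $X$ denotes a controlled variable that may change between occurrences. It never depends on the parameter or direction at which an inequality is evaluated.

We use four general facts.

**(T1)** For martingale differences $\zeta_i$ in a Euclidean space and $r\ge2$, $\|\sum_i\zeta_i\|_{L^r}\le Cr(\sum_i\|\zeta_i\|_{L^r}^2)^{1/2}$ (Burkholder 1988).

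**(T2)** Let $F$ be $C^1$ on a convex body $\mathcal U$ in a $k$-dimensional Euclidean space, and let $q\ge2k$. With norms taken under the uniform probability on $\mathcal U$,
$$\sup|F|\le\|F\|_{L^q}+2\,\mathrm{diam}(\mathcal U)\|\nabla F\|_{L^q}.$$
This is Morrey's inequality. To obtain the constant, integrate $\nabla F$ along the segment from $x$ to a uniform point $y$. The point $x+t(y-x)$ has relative density at most $t^{-k}$, and $\int_0^1t^{-k/q}dt\le2$.

**(T3)** For convex $\mathcal C$, $\mathbb P\{\mathrm{dist}(Z,\partial\mathcal C)\le t\}\le Cd^{1/4}t$ (Ball 1993; Bentkus 2003). Hence
$$d_c(T')\le d_c(T)+Cd^{1/4}t+\mathbb P(\|T-T'\|>t).$$

**(T4)** For positive definite $P,P'$,
$$\|P^{-1/2}P'^{1/2}-I\|\le\|P^{-1/2}(P'-P)P'^{-1/2}\|.$$
Indeed, using eigenvectors of $P$ on the left and of $P'$ on the right, this reduces entrywise to $|\sqrt{y/x}-1|\le|y-x|/\sqrt{xy}$.

We also record some properties of the beta density. Put $\chi=(\eta,\phi)$, $\nu_j(\chi)=(\phi\mu_j(\eta),\phi\{1-\mu_j(\eta)\})^\top$ and $\mathbf t(y)=(\log y,\log(1-y))^\top$. Up to a function of $y$, the log density is
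$$\nu_j(\chi)^\top\mathbf t(y)-\log\mathrm{Be}\{\nu_j(\chi)\},$$
where $\mathrm{Be}$ is the beta function.

The ratio of $1/\mathrm{Be}(a,b)$ to $ab/(a+b)$ is smooth and positive on $[0,M']^2$. The derivatives of $\log\mu_j$ and $\log(1-\mu_j)$ of each positive order are bounded uniformly in $\gamma_j$, because $\mu_j=(\gamma_j+e^\eta)/(1+e^\eta)$. Thus all derivatives of orders one to three of $\nu_j$ and $\log\mathrm{Be}(\nu_j)$ are bounded on $\mathbb R\times[1/M',M']$. Both shape parameters are at least $ce^{-|\eta|}$, so $\|\mathbf t(Y)\|_{L^r}\le Cre^{|\eta|}$. These bounds and the Gaussian tails justify the differentiations under integrals below, including the information identity.

The Kullback–Leibler divergence from $\chi^*$ to $\chi$ satisfies

$$
ce^{-C|\eta^*|}\big[\{(\eta-\eta^*)^2\wedge1\}+(\phi-\phi^*)^2\big]\le \mathrm{KL}(\chi^*,\chi)\le Ce^{|\eta^*|}\|\chi-\chi^*\|^2. \tag{5}
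$$

The upper bound follows from Taylor's formula. For the lower bound, apply Pinsker's inequality to $\mathbb EY=\mu_j$ and $\mathbb EY(1-Y)=\mu_j(1-\mu_j)\phi/(1+\phi)$. Letting $\chi\to\chi^*$ gives the corresponding bounds on the Fisher information of one score.

### B.2 Identification from a Single LLM

**Lemma 1.** *For $\omega,\omega'\in\mathcal O$, $\ \|f_l(\cdot\mid\omega)-f_l(\cdot\mid\omega')\|_{L^1}\ge cJ^{-1/2}|\omega-\omega'|_l$.*

**Proof.** Retain one LLM, the first $K$ benchmarks and, if $J>K$, one further benchmark $j$. This submodel has parameters $(\Gamma^\top z_{li},\Omega,\phi_1,\dots,\phi_K,a_j,c_j,\phi_j)$. For a suitable choice of $i$ and $j$, its two parameter values are at distance at least $cJ^{-1/2}|\omega-\omega'|_l$. We show that the map from these parameters to the density is injective and has an injective derivative.

*Anchor precisions.* Drop the benchmark index. The logit of one anchor score has density
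$$(1+e^t)^{-\phi}F(t),\qquad F(t)=\int e^{at}w(a)\,da,$$
where $w(a)$ is the density of $\phi\mu(\eta)$ divided by $\mathrm{Be}(a,\phi-a)$. Since $\eta$ is nondegenerate Gaussian, $w$ is continuous on $\mathbb R$, positive and real analytic on $(\gamma\phi,\phi)$, and zero elsewhere. In particular, $F$ is entire.

Suppose $(\phi,w)$ and $(\tilde\phi,\tilde w)$ give the same density, with $k=\tilde\phi-\phi>0$. Then the meromorphic function $\tilde F/F$ has logarithmic derivative $ke^t/(1+e^t)$. Its residue at $t=\mathrm i\pi$ is $k$, so $k$ is an integer. Uniqueness of Laplace transforms gives
$$\tilde w(a)=\sum_{s=0}^k\binom ks w(a-s).$$
Thus the two supports have the same left endpoint, and $\tilde w=w$ near it. By analyticity they agree on $(\gamma\phi,\phi)$, so $\tilde w(\phi)=0$. This contradicts the positivity of $\tilde w$ on $(\gamma\phi,\tilde\phi)$.

Next suppose a directional derivative of the density vanishes, and denote such derivatives by dots. Then $\dot F/F=\dot\phi\log(1+e^t)$ on the real line, and $\dot F$ is entire. The derivative of a meromorphic function has zero residues, so $\dot\phi=0$.

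*Remaining parameters.* With the anchor precisions fixed, the anchor scores given $\theta$ form an exponential family. Its natural parameter $(\phi_k\mu_k(\theta_k))_{k\le K}$ is bounded and injective in $\theta$. By uniqueness of Laplace transforms, mixing this family is injective on finite signed measures in $\theta$.

Let $\pi$ be the Gaussian density of $\theta$. Integrating the joint density against $1$, $y_j$ and $y_j(1-y_j)$ therefore determines
$$\pi,\qquad \mu_j\pi,\qquad \mu_j(1-\mu_j)\frac{\phi_j}{1+\phi_j}\pi.$$
These determine in turn $(\Gamma^\top z_{li},\Omega)$, $(a_j,c_j)$ and $\phi_j$. Applied to the derivatives of these three functions, the same argument proves injectivity of the derivative.

*Uniformity.* The submodel parameters and guessing parameters range over a fixed compact convex set. Suppose the ratio of $L^1$ distance to parameter distance tends to zero along a sequence of pairs. Pass to a subsequence along which the parameters, the guessing parameters and the unit difference vectors converge. The difference quotients converge pointwise, either to a difference quotient at distinct parameters or to a derivative in a unit direction. By Fatou's lemma the limit is zero, a contradiction. ∎

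### B.3 The Likelihood of a Single Family

**Lemma 2.** *There are random vectors $e_{l1},\dots,e_{ln_l}\in\mathbb R^d$, independent and centered given $v_l$, with the following properties. Put*
$$e_l=\sum_ie_{li},\qquad h_l=\mathrm{cov}(e_l\mid v_l),\qquad r_l=\nabla\ell_l(\omega^*)-e_l.$$
*Simultaneously for all $\omega=\omega^*+\delta\in\mathcal O$ and all directions:*

*(a) $\ell_l(\omega)-\ell_l(\omega^*)\le X-Q_l(\delta)/X$.*

*(b) $Q_l(\epsilon)/X_0\le h_l[\epsilon]\le X_0Q_l(\epsilon)$, where $X_0=CJe^{C\|v_l\|}$. Also $|r_l^\top\epsilon|\le X|\epsilon|_l$, and $(e_{li}^\top\epsilon)^2\le X_i\{Q_{li}(\epsilon)+Q_l(\epsilon)/n_l\}$ with $X_i$ controlled uniformly in $i$.*

*(c) $|\epsilon_1^\top\{\nabla^2\ell_l(\omega^*)+h_l\}\epsilon_2|\le X\{\rho_l(\epsilon_1)|\epsilon_2|_l+|\epsilon_1|_l\rho_l(\epsilon_2)\}$.*

*(d) With $\varsigma(\epsilon)=|\epsilon|_l+\rho_l(\epsilon)|\delta|_l$, and summing over cyclic permutations,*
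$$|\nabla^3\ell_l(\omega)[\epsilon_1,\epsilon_2,\epsilon_3]|\le X\{1+Q_l(\delta)\}^A\sum_{\rm cyc}\rho_l(\epsilon_1)\rho_l(\epsilon_2)\varsigma(\epsilon_3).$$

**Proof.** Write the integration variable as $v_l+u$. Let $L(u,\omega)$ be the conditional log-likelihood, and put $L^*=L(0,\omega^*)$. Let $q(u,\omega)$ be $L$ plus the log density of $\mathcal N(\Gamma^\top\bar z_l,\Omega)$ at $v_l+u$, so that $f_l=\int e^q\,du$. Put $\tilde{\mathbf t}_{ij}=\mathbf t(Y_{lij})-\mathbb E\{\mathbf t(Y_{lij})\mid v_l\}$, and let $\chi_{ij}=(\eta_{ij},\phi_j)$ be evaluated at $(u,\omega)$. Then

$$
L-L^*=-\sum_{i,j}\mathrm{KL}(\chi_{ij}^*,\chi_{ij})+\sum_{i,j}\{\nu_j(\chi_{ij})-\nu_j(\chi_{ij}^*)\}^\top\tilde{\mathbf t}_{ij}. \tag{6}
$$

*Step 1: the noise.* We claim that

$$
\Big\|\sum_iw_i\,\sigma(g_0+g^\top x_{li})^k\,\tilde{\mathbf t}_{ij}\Big\|\le X\|w\|_2. \tag{7}
$$

This holds simultaneously for all $j$, $0\le k\le4$, $g_0\in\mathbb R$, $\|g\|\le C$, and all $w$ whose entries are the values at $x_{li}$ of a polynomial of degree at most three.

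These vectors $w$ form a space of bounded dimension, so it suffices to treat one unit vector. With $s=\sigma(g_0)$,
$$\sigma(g_0+g^\top x)=\frac{se^{g^\top x}}{1-s+se^{g^\top x}}.$$
This has bounded first derivatives in $(s,g)\in[0,1]\times\{\|g\|\le C\}$. By (T1), the sum in (7) and its gradient have conditional $L^r$ norms at most $C_re^{C\|v_l\|}$ at each $(s,g)$. Now (T2) proves the claim.

Every partial derivative of $\nu_j$ of order at most three is a polynomial of degree at most four in $\sigma(\eta)$, with bounded coefficients. Also $\eta_{ij}$ is affine in $x_{li}$ with bounded slope. Thus (7) applies to all noise terms below.

*Step 2: global bounds.* With $a_j$ evaluated at $\omega$, we have exactly
$$\eta_{ij}-\eta_{ij}^*=a_j^\top(u+\delta_B^\top\tilde x_{li})+\delta_{c_j}+\delta_{a_j}^\top\theta_{li}.$$
The first $K$ benchmarks give the coordinates of $u+\delta_B^\top\tilde x_{li}$, and $\sum_i\tilde x_{li}=0$. Hence

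$$
\frac{n_l\|u\|^2+Q_l(\delta)}{CJ}\le\sum_{i,j}\|\chi_{ij}-\chi_{ij}^*\|^2\le CJ\{n_l\|u\|^2+Q_l(\delta)\}. \tag{8}
$$

Let $E=n_l(\|u\|^2\wedge1)+Q_l(\delta)$. The sum of divergences in (6) is at least $E/X$. For $\|u\|\le C$, this follows from (5) and (8), since all $|\eta_{ij}-\eta_{ij}^*|\le X$. For larger $u$, one anchor $k$ has $|\eta_{ik}-\eta_{ik}^*|\ge1$ for every $i$, while $E\le Xn_l$.

By (7) with $w\equiv1$, the noise in (6) has absolute value at most $X\sqrt{n_l}$. By the integral mean value formula, (7) and (8), it is also at most $X\{n_l\|u\|^2+Q_l(\delta)\}^{1/2}$. It is therefore at most $X\sqrt E$. Consequently,
$$-X\{1+n_l\|u\|^2+Q_l(\delta)\}\le L-L^*\le X-E/X.$$

The Gaussian log density is at most $X-\|u\|^2/X$, and is at least $-X$ when $\|u\|\le1$. Moreover,
$$n_l(\|u\|^2\wedge1)+\|u\|^2\ge\sqrt{n_l}\|u\|-1.$$
In terms of $y=\sqrt{n_l}\,u$, we obtain
$$
q-L^*\le X-\{\|y\|+Q_l(\delta)\}/X\ \text{ for all }y,\qquad q-L^*\ge-X\{1+Q_l(\delta)\}\ \text{ for }\|y\|\le1.
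$$
Integrating the upper bound at $\omega$ and the lower bound at $\omega^*$ proves (a).

These bounds also show that the posterior density of $y$ under $\omega$ is at most $\exp[X\{1+Q_l(\delta)\}-\|y\|/X]$. Write $\langle\cdot\rangle$ for this posterior expectation, and put $U=1+\sqrt{n_l}\|u\|+Q_l(\delta)^{1/2}$. Splitting the integral at $\|y\|=2X^2\{1+Q_l(\delta)\}$ gives, for each fixed $k$,

$$
\langle U^k\rangle\le X\{1+Q_l(\delta)\}^k. \tag{9}
$$

*Step 3: derivatives of $L$.* For a direction $\zeta=(\dot u,\epsilon)$ in $(u,\omega)$, put
$$\rho(\zeta)=\sqrt{n_l}\|\dot u\|+\rho_l(\epsilon),\qquad |\zeta|=\|\dot u\|+|\epsilon|_l.$$
Let $\partial_a$ denote differentiation along $\zeta_a$. The array $\chi=(\chi_{ij})$ is a quadratic polynomial in $(u,\omega)$. At $(u,\omega)$, the skill vectors differ from $\theta_{li}$ by $u+\delta_B^\top\tilde x_{li}$, and the squared norms of these differences sum to at most $U^2$. Therefore, with norms taken over $(i,j)$,
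$$
\|\partial_1\chi\|_2\le XU\rho(\zeta_1),\qquad \|\partial_1\chi\|_\infty\le XU|\zeta_1|,\qquad \|\partial_1\partial_2\chi\|_2\le X\{\rho(\zeta_1)|\zeta_2|+|\zeta_1|\rho(\zeta_2)\}.
$$

Apply the chain rule to (6). Derivatives of the divergences of orders one to three are bounded by $X$. For the noise use (7) and $\|w\|_2\le\|w\|_1$. Hölder's inequality gives

$$
|\partial_1\partial_2\partial_3L(u,\omega)|\le XU^3\sum_{\rm cyc}\rho(\zeta_1)\rho(\zeta_2)|\zeta_3|. \tag{10}
$$

Let $\mathcal J$ be the conditional Fisher information for $(u,\omega)$ at $(0,\omega^*)$, viewed as a bilinear form. At that point only the noise separates the Hessian from $-\mathcal J$. Thus (7) gives

$$
|\partial_1\partial_2L(0,\omega^*)+\mathcal J(\zeta_1,\zeta_2)|\le X\{\rho(\zeta_1)|\zeta_2|+|\zeta_1|\rho(\zeta_2)\}. \tag{11}
$$

*Step 4: orthogonal directions.* By the infinitesimal forms of (5) and (8), $\mathcal J(\zeta,\zeta)$ is within a factor $X_0$ of $n_l\|\dot u\|^2+Q_l(\epsilon)$. Let $\dot u=G\epsilon$ minimize it for given $\epsilon$. The linear map $G$ depends on $v_l$ but not on the scores. The direction $(G\epsilon,\epsilon)$ is $\mathcal J$-orthogonal to every $(\dot u,0)$. Comparison with $\dot u=0$ gives $n_l\|G\epsilon\|^2\le X_0^2Q_l(\epsilon)$.

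Define $e_{li}^\top\epsilon$ as the derivative at $(0,\omega^*)$, along $(G\epsilon,\epsilon)$, of the conditional log-likelihood of LLM $i$. Then $h_l[\epsilon]$ is the minimum just considered, and the claims about $h_l$ and $e_{li}$ in (b) follow.

From now on let $\zeta_a=(G\epsilon_a,\epsilon_a)$, $\rho_a=\rho_l(\epsilon_a)$ and $\varsigma_a=\varsigma(\epsilon_a)$ for $a=1,2,3$. We have $\rho(\zeta_a)\le X\rho_a$, $|\zeta_a|\le X|\epsilon_a|_l$ and $\varsigma_a\le X\rho_a$. The displacement $\zeta_0=(u,\delta)$ satisfies
$$
\rho(\zeta_0)\le XU,\qquad \rho_a|\zeta_0|\le XU\varsigma_a,\qquad \mathcal J(\zeta_a,\zeta_0)=\epsilon_a^\top h_l\delta .
$$
The last quantity is free of $u$, by orthogonality.

Expand along $\zeta_0$ using (10) and (11). Derivatives of the Gaussian log density of orders one to three are bounded by $XU^2\prod_a|\zeta_a|$. Hence, at every $(u,\omega)$,

$$
\begin{aligned}
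|\partial_1q-e_l^\top\epsilon_1+\epsilon_1^\top h_l\delta|&\le XU^5\varsigma_1,\\
|\partial_1\partial_2q+\epsilon_1^\top h_l\epsilon_2|&\le XU^5(\rho_1\varsigma_2+\varsigma_1\rho_2),\\
|\partial_1\partial_2\partial_3q|&\le XU^5\sum_{\rm cyc}\rho_1\rho_2\varsigma_3.
\end{aligned} \tag{12}
$$

*Step 5: integration.* Translating $u$ by a linear function of $\omega$ leaves $f_l$ unchanged. The first three derivatives of $\ell_l$ along $\epsilon_1,\epsilon_2,\epsilon_3$ are therefore

$$
\begin{gathered}
\langle\partial_1q\rangle,\qquad \langle\partial_1\partial_2q\rangle+\mathrm{cov}(\partial_1q,\partial_2q),\\
\langle\partial_1\partial_2\partial_3q\rangle+\sum_{\rm cyc}\mathrm{cov}(\partial_1\partial_2q,\partial_3q)+\mathrm{cum}(\partial_1q,\partial_2q,\partial_3q),
\end{gathered} \tag{13}
$$

with posterior covariances and cumulants. Terms free of $u$ do not affect covariances or cumulants. Substituting (12) and using (9) proves (d). Taking $\delta=0$ proves (c) and the bound on $r_l$. ∎

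Let $\mathcal I_l$ be the Fisher information of family $l$, and put
$$\mathrm{He}_l(\delta)=\|f_l^{1/2}(\cdot\mid\omega^*+\delta)-f_l^{1/2}(\cdot\mid\omega^*)\|_{L^2}.$$

**Lemma 3.** *For $r\ge2$ and $\omega^*+\delta\in\mathcal O$,*
$$
\|\epsilon^\top\nabla\ell_l(\omega^*)\|_{L^r}\le e^{Cr}\sqrt J\|\epsilon\|_l,\qquad \mathcal I_l[\epsilon]\ge cJ^{-A}\|\epsilon\|_l^2,\qquad \mathrm{He}_l(\delta)\ge cJ^{-A}(\|\delta\|_l\wedge1).
$$

**Proof.** The score is the conditional expectation, given the responses, of the score of the responses and $v_l$ together. The latter is a martingale sum of one Gaussian score and $n_lJ$ beta scores. Their $L^r$ norms are at most
$$e^{Cr}(\|\epsilon_\Gamma^\top\bar z_l\|+\|\epsilon_\Omega\|)\quad\text{and}\quad e^{Cr}(\|\epsilon_B^\top\tilde x_{li}\|+\|\epsilon_{a_j}\|+|\epsilon_{c_j}|+|\epsilon_{\phi_j}|),$$
respectively. Jensen's inequality and (T1) give the first claim.

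Lemma 1, applied on a slightly larger $\mathcal O$, gives $\mathcal I_l[\epsilon]^{1/2}\ge\|\partial_\epsilon f_l\|_{L^1}\ge cJ^{-1/2}|\epsilon|_l$. Lemma 2(b) then yields
$$\mathbb Eh_l[\epsilon]\le2\mathcal I_l[\epsilon]+CJ^A|\epsilon|_l^2\le CJ^A\mathcal I_l[\epsilon].$$
The $\theta_{li}$ average to $v_l$, so

$$
Q_l(\epsilon)\ge\mathrm{tr}(\epsilon_B^\top W_l\epsilon_B)+n_l\sum_j\{(\epsilon_{c_j}+\epsilon_{a_j}^\top v_l)^2+\epsilon_{\phi_j}^2\}. \tag{14}
$$

Integrate $h_l\ge Q_l/X_0$ over $\|v_l\|\le1$, where the density of $v_l$ is bounded below. This gives $\|\epsilon\|_l^2\le CJ\,\mathbb Eh_l[\epsilon]+|\epsilon|_l^2$, and the second claim follows.

At any point of $\mathcal O$, the second derivative of $\sqrt{f_l}$ along $\delta$ is $\sqrt{f_l}\{\partial_\delta^2\ell_l/2+(\partial_\delta\ell_l)^2/4\}$. Its $L^2$ norm is at most $CJ^A\|\delta\|_l^2$, by the first claim and Lemma 2 with that point as the true value. Taylor's formula gives
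$$\mathrm{He}_l(\delta)\ge\tfrac12\mathcal I_l[\delta]^{1/2}-CJ^A\|\delta\|_l^2.$$
This proves the third claim when $\|\delta\|_l\le t_1$, for a suitable $t_1=cJ^{-A}$.

Suppose $\|\delta\|_l>t_1$. If $|\delta|_l^2\ge t_1^2/12$, use Lemma 1. Otherwise, compute $\|\delta\|_l^2$ for the subfamily of the first $k$ LLMs. It is at most $|\delta|_l^2$ at $k=1$, and changes by at most $6|\delta|_l^2<t_1^2/2$ when one LLM is added. For some $k$ it therefore lies in $[t_1^2/2,t_1^2]$. Apply the case already proved to this subfamily. Marginalization cannot increase Hellinger distance. ∎

**Proof of Proposition 1.** Since $\kappa\le N\le n$, the smallest eigenvalue of the form $\sum_l\|\epsilon\|_l^2$ is $\kappa$. Lemma 3 gives the information bounds, and identifiability when $\kappa>0$. If $\kappa=0$, some $w\ne0$ is orthogonal to every $z_{li}$. Adding a small multiple of $w$ to a column of $\Gamma$ leaves the law unchanged. ∎

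### B.4 Localization and Quadratic Expansion

Put $\Theta=J\kappa^\tau$. We will prove (4) with right side $C\Theta^A\kappa^{-1/2}$. This suffices, since $A$ does not depend on $\tau$. We may assume that $\kappa$ is large and that $C\Theta^A\le\sqrt\kappa$ for each of the finitely many pairs $(C,A)$ used below, since otherwise the bound is trivial. For fixed $J$ and $\kappa\to\infty$, this holds eventually once $\tau$ is small.

*Influential families.* Let $R=\lceil\Theta^{A_0}\rceil$, where $A_0\ge1$ is chosen after (19). Start a deterministic set $\mathcal H$ with the $R$ largest families. Then repeat the following step $R$ times. Among the columns of the matrices $W_l^{1/2}$ with $l$ not yet selected, choose a basis of their span with maximal volume, and add the corresponding families to $\mathcal H$. Thus $|\mathcal H|\le(p+1)R$.

By Cramer's rule, every remaining column has coefficients in $[-1,1]$ in each chosen basis. Applying Cauchy–Schwarz and summing over the rounds gives
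$$RW_l\preceq p^2\sum_{l'\in\mathcal H}W_{l'}\qquad(l\notin\mathcal H).$$

Let $\mathcal F$ be generated by $(v_l)_{l\in\mathcal H}$. Let $\mathcal G\in\mathcal F$ be the event on which

- $\max_{l\in\mathcal H}\|v_l\|\le C\sqrt{\log\kappa}$, and
- the sum of $(1,v_l^\top)^\top(1,v_l^\top)$ over the $R$ largest families is at least $cRI$.

Each summand has mean bounded below, and $R\ge\kappa^\tau$. Gaussian tails, (T1) and Markov's inequality with a high moment give $\mathbb P(\mathcal G^c)\le C/\kappa$.

Define
$$Q_{\mathcal H}=\sum_{l\in\mathcal H}Q_l,\qquad \|\epsilon\|_*^2=Q_{\mathcal H}(\epsilon)+\sum_{l\notin\mathcal H}\|\epsilon\|_l^2,\qquad V=\sum_{l\in\mathcal H}h_l+\sum_{l\notin\mathcal H}\mathcal I_l.$$
These are $\mathcal F$-measurable. On $\mathcal G$, the construction and (14) give

$$
\|\epsilon\|_*^2\ge(\kappa-CR)\|\epsilon\|^2\ge\frac\kappa2\|\epsilon\|^2,\qquad \max_{l\notin\mathcal H}\|\epsilon\|_l^2\le C\Big\{\frac{Q_{\mathcal H}(\epsilon)}R+\|\epsilon\|^2\Big\}\le\frac{C\|\epsilon\|_*^2}R. \tag{15}
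$$

Since $e^{C\sqrt{\log\kappa}}\le C\kappa^\tau$, Lemmas 2(b) and 3 give

$$
c\Theta^{-A}\|\epsilon\|_*^2\le V[\epsilon]\le C\Theta^A\|\epsilon\|_*^2. \tag{16}
$$

For the rest of this subsection, all probabilities and expectations are conditional on $\mathcal F$, on the event $\mathcal G$. Write $\zeta\lesssim t$ if $\|\zeta\|_{L^r}\le C_r\Theta^At$ for every $r$. Controlled variables of every family are $\lesssim1$. "With high probability" means with probability at least $1-C/\kappa$. By Markov's inequality, $\zeta\lesssim t$ implies $\|\zeta\|\le\Theta^{A+1}t$ with high probability.

**Lemma 4.** *With high probability, $\hat\delta=\hat\omega-\omega^*$ satisfies $\|\hat\delta\|_*\le C\Theta^A$.*

**Proof.** Let $\mathcal L(\delta)$ be the likelihood ratio of the families outside $\mathcal H$, and let
$$\varphi(\delta)=cJ^{-A}\sum_{l\notin\mathcal H}\frac{\|\delta\|_l^2}{1+\|\delta\|_l^2}.$$
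By Lemma 3, the constants can be chosen so that
$$\mathbb E\mathcal L^{1/2}=\prod_{l\notin\mathcal H}(1-\mathrm{He}_l^2/2)\le e^{-2\varphi}.$$
By Cauchy–Schwarz, $\mathbb E(\mathcal L^{3/4}e^\varphi\zeta)\le(\mathbb E_{\omega^*+\delta}\,\zeta^2)^{1/2}$ for any statistic $\zeta\ge0$ of these families.

Give $\mathbb R^d$ the Euclidean norm $\|\cdot\|_*$. For $t\ge1$, let $\mathcal U_t=\{\delta\in\mathcal O-\omega^*:\|\delta\|_*\le t\}$. On $\mathcal U_t$ we have $\|\nabla\varphi\|\le2t$. Under $\omega^*+\delta$, Lemma 3 and (T1) bound the $L^{4d}$ norm of $\nabla\log\mathcal L$ by $e^{CJ}$. Thus $F=(\mathcal L^{3/4}e^\varphi)^{1/(2d)}$ satisfies, at each point of $\mathcal U_t$,
$$\mathbb EF^{2d}\le1,\qquad \mathbb E\|\nabla F\|^{2d}\le(e^{CJ}+2t)^{2d}.$$
By (T2),
$$\mathbb E\sup_{\mathcal U_t}\mathcal L^{3/4}e^\varphi\le(e^{CJ}t^2)^{2d}.$$
Apply Markov's inequality at level $1/(\kappa t)$ for $t=1,2,4,\dots$. With high probability, for all $\delta\in\mathcal O-\omega^*$,
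$$\tfrac34\log\mathcal L(\delta)\le-\varphi(\delta)+CJ^2\log(2+\|\delta\|_*)+\log\kappa.$$

By Lemma 2(a), with high probability the log-likelihood ratio of the families in $\mathcal H$ is at most $C\Theta^A-Q_{\mathcal H}(\delta)/(C\Theta^A)$ for all $\delta$. The total log-likelihood ratio at $\hat\delta$ is nonnegative. Hence
$$Q_{\mathcal H}(\hat\delta)+\varphi(\hat\delta)\le C\Theta^A\log(2+\|\hat\delta\|_*).$$
By (15) and $\|\hat\delta\|^2\le CJ$,
$$\sum_{l\notin\mathcal H}\|\hat\delta\|_l^2\le CJ^A\{1+Q_{\mathcal H}(\hat\delta)\}\varphi(\hat\delta).$$
Thus $\|\hat\delta\|_*^2\le C\Theta^A\log^2(2+\|\hat\delta\|_*)$, which proves the lemma. ∎

*Normalization.* A tilde will denote multiplication of a vector by $V^{-1/2}$, or of a matrix by $V^{-1/2}$ on both sides. Let $\epsilon_1,\dots,\epsilon_d$ be the columns of $V^{-1/2}$. Put $\bar Q_{li}=\mathbb E(Q_{li}\mid\mathcal F)$ and $\bar Q_l=\sum_i\bar Q_{li}$, and set
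$$
w_{li}^2=\sum_a\{\bar Q_{li}(\epsilon_a)+\bar Q_l(\epsilon_a)/n_l\},\qquad w_l^2=\sum_a\{\bar Q_l(\epsilon_a)+|\epsilon_a|_l^2\}.
$$
By (15) and (16),

$$
\sum_iw_{li}^2\le2w_l^2,\qquad \sum_lw_l^2\le C\Theta^A,\qquad w_{li}^2\le\frac{C\Theta^A}\kappa,\qquad \max_{l\notin\mathcal H}w_l^2\le\frac{C\Theta^A}R. \tag{17}
$$

We have $Q_{li}\le X\bar Q_{li}$. This is trivial for $l\in\mathcal H$, and otherwise holds because the second moment matrix of $(1,\theta_{li}^\top)$ is bounded below. Lemma 2(b) and (T1) now give

$$
\tilde e_{li}\lesssim w_{li},\qquad \tilde e_l\lesssim w_l,\qquad \tilde h_l\lesssim w_l^2,\qquad \tilde r_l\lesssim w_l\wedge\kappa^{-1/2}. \tag{18}
$$

Define

$$
S=\sum_l\tilde e_l+\sum_{l\notin\mathcal H}\tilde r_l,\qquad \mathcal V=I+\sum_{l\notin\mathcal H}(\tilde h_l-\mathbb E\tilde h_l). \tag{19}
$$

Then $\mathbb ES=0$, $\mathrm{cov}(S)=I$ and $S\lesssim1$. By (T1), (17) and (18), $\|\mathcal V-I\|_{L^r}\le C_r\Theta^{A_1}R^{-1/2}$. The exponents in (15)–(18), and hence $A_1$, do not depend on $A_0$. Choose $A_0=2A_1+2$. Then $\|\mathcal V-I\|_{L^r}\le C_r/\Theta$, so $\|\mathcal V-I\|\le1/4$ with high probability.

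**Lemma 5.** *Let $H(\omega)=-\nabla^2\ell(\omega)$. With high probability, $\nabla\ell(\hat\omega)=0$ and*
$$
\sup_{0\le t\le1}\|\tilde H(\omega^*+t\hat\delta)-\mathcal V\|+\|\mathcal VV^{1/2}\hat\delta-S\|\le C\Theta^A\kappa^{-1/2}.
$$

**Proof.** By Lemma 4 and (15), $\hat\xi$ is interior, so the score vanishes.

Put $k_l=-\nabla^2\ell_l(\omega^*)-h_l$. Lemma 2(c) gives $\tilde k_l\lesssim w_l\kappa^{-1/2}$. For $l\notin\mathcal H$, the information identity gives $\mathbb Ek_l=\mathcal I_l-\mathbb Eh_l$. Therefore
$$
\tilde H(\omega^*)-\mathcal V=\sum_{l\in\mathcal H}\tilde k_l+\sum_{l\notin\mathcal H}(\tilde k_l-\mathbb E\tilde k_l)\lesssim\kappa^{-1/2},
$$
by $|\mathcal H|\le C\Theta^A$, (T1) and (17).

If $V[\delta]\le C\Theta^A$, then $\rho_l(\delta)\le X\Theta^Aw_l$ and $|\delta|_l\le C\Theta^A\kappa^{-1/2}$. By Lemma 2(d), the largest change in the normalized Hessian of family $l$ over this set is $\lesssim w_l^2\kappa^{-1/2}$. Summing over $l$ and using Lemma 4 proves the Hessian bound.

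Finally, the score equation reads
$$S+\sum_{l\in\mathcal H}\tilde r_l=\int_0^1\tilde H(\omega^*+t\hat\delta)\,dt\ V^{1/2}\hat\delta,$$
and $\sum_{l\in\mathcal H}\tilde r_l\lesssim\kappa^{-1/2}$. This proves the remaining bound. ∎

### B.5 Proof for Theorem 1

(a) Lemma 5 and $\mathbb E(\|S\|^2\mid\mathcal F)=d$ give $V[\hat\delta]=O_p(1)$. Let $g_l=Ce^{C\|v_l\|}$. On $\mathcal G$ we have $CR\|\epsilon\|^2\le V[\epsilon]$. As $J$ is fixed, Lemmas 2(b) and 3 then imply
$$
2V[\epsilon]\ge\sum_lg_l^{-1}\mathrm{tr}(\epsilon_\Gamma^\top D_l\epsilon_\Gamma)+cN(\|\epsilon_\Omega\|^2+\|\epsilon_\psi\|^2).
$$
For any vector $y$, Cauchy–Schwarz gives
$$
D[y]^2\le\Big(\sum_lg_l^{-1}D_l[y]\Big)\Big(\sum_lg_lD_l[y]\Big)\le\Big(\sum_lg_l^{-1}D_l[y]\Big)D[y]\sum_lg_l\,\mathrm{tr}(D^{-1}D_l).
$$
The last sum has unconditional mean at most $C(p+1)$. Hence, simultaneously for all $\epsilon$,

$$
\mathrm{tr}(\epsilon_\Gamma^\top D\epsilon_\Gamma)+N(\|\epsilon_\Omega\|^2+\|\epsilon_\psi\|^2)\le O_p(1)\,V[\epsilon]. \tag{20}
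$$

Take $\epsilon=\hat\delta$. The claim follows because $\xi$ is a smooth function of $\omega$, and $(\Lambda,\phi,\Sigma)$ is a smooth function of $(\Omega,\psi)$.

(b) Let $w$ be a unit eigenvector of $D$ for $\kappa$. Let $\delta$ shift one column of $\Gamma$ by $t(1+\kappa)^{-1/2}w$. By (5) and the Gaussian divergence formula, the divergence between the joint laws of the scores and $(v_l)$ under $\omega$ and $\omega+\delta$ is at most $CJ\sum_l\|\delta\|_l^2\le CJt^2$.

Fix a ball whose closure lies in the image of the open set. Fix $t$ so small that all these shifts of the ball remain in that image and the total variation distance is at most $1/2$. For any estimator and any $\omega$ in the ball, the probabilities of an error of at least $\|\delta\|/2$ at $\omega$ and at $\omega+\delta$ sum to at least $1/2$. Integrate over the ball. An error of order $o_p\{(1+\kappa)^{-1/2}\}$ at every point would contradict dominated convergence.

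If $\kappa\not\to\infty$, apply this along a subsequence on which $\kappa$ is bounded to rule out consistency. ∎

### B.6 Proof for Theorem 2

**Part (a).** We again condition on $\mathcal F$ and work on $\mathcal G$.

*Step 1: reduction to a randomly normalized sum.* For symmetric $P$ with $\|P-I\|\le1/2$, put
$$\Psi(P)=(V^{1/2}PV^{1/2})^{-1/2}V^{1/2}.$$
Then $\Psi^\top\Psi=P^{-1}$ and $\Psi P\Psi^\top=I$. By (T4),
$$\|\Psi(P)\Psi(P')^{-1}-I\|\le\|\Psi(P)(P'-P)\Psi(P')^\top\|.$$
So $\Psi$ is Lipschitz with an absolute constant, whatever the condition number of $V$. Extend it to all symmetric matrices by first projecting onto this ball, and let $T=\Psi(\mathcal V)S$.

With high probability, $\hat H^{1/2}\hat\delta=\Psi\{\tilde H(\hat\omega)\}\tilde H(\hat\omega)V^{1/2}\hat\delta$. Lemma 5 then gives

$$
\|\hat H^{1/2}\hat\delta-T\|\le C\Theta^A\kappa^{-1/2}. \tag{21}
$$

Taylor's formula at $\hat\omega$ and Lemma 5 also give
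$$2\{\ell(\hat\omega)-\ell(\omega^*)\}=\hat H[\hat\delta]\{1+O(\Theta^A\kappa^{-1/2})\}.$$
So the square root of this statistic is within $C\Theta^A\kappa^{-1/2}$ of $\|T\|$. By (T3), both assertions follow once we prove that $\Delta:=d_c(T)\le C\Theta^A\kappa^{-1/2}$.

*Step 2: the Stein equation.* Fix a convex set $\mathcal C$ and $t_0\in[\kappa^{-1/2},1/2]$. Put
$$
g_t(x)=\mathbb P(\sqrt{1-t^2}\,x+tZ\in\mathcal C)-\mathbb P(Z\in\mathcal C),\qquad F=-\int_{t_0}^1g_t\,\frac{t\,dt}{1-t^2}.
$$
The Ornstein–Uhlenbeck equation gives $\mathrm{tr}\nabla^2F(x)-x^\top\nabla F(x)=g_{t_0}(x)$.

Differentiate the Gaussian kernel, subtract the constant $1_{\mathcal C}(x)$ from the integrand, and apply the Cauchy–Schwarz and Chebyshev inequalities. For $k=1,2,3$ this gives
$$
\|\nabla^kg_t(x)\|_{\rm op}\le C(1-t^2)^{k/2}t^{-k}\min\Big\{1,\frac{t(\|x\|+\sqrt d)}{\mathrm{dist}(x,\partial\mathcal C)}\Big\}.
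$$
Since $\log(1/t_0)\le C\Theta$, integration yields $\|\nabla F\|\le C$, $\|\nabla^2F\|_{\rm op}\le C\Theta$, and
$$
\|\nabla^3F(x)\|_{\rm op}\le C\min\Big\{\frac1{t_0},\frac{\Theta(\|x\|+\sqrt d)}{\mathrm{dist}(x,\partial\mathcal C)}\Big\}.
$$
Let $\varrho(x)=\max[t_0,\min\{1,\mathrm{dist}(x,\partial\mathcal C)\}]$. Treating $\|y\|\le\varrho(x)/2$ and $\|y\|>\varrho(x)/2$ separately, we obtain for all $x,y$

$$
\|\nabla^2F(x+y)-\nabla^2F(x)\|_{\rm op}\le\mathcal K(x)\|y\|,\qquad \mathcal K(x)=\frac{C\Theta(\|x\|+\sqrt d)}{\varrho(x)}. \tag{22}
$$

For $t_0\le t<1$, (T3) gives $\mathbb P\{\varrho(T)\le t\}\le Cd^{1/4}t+2\Delta$. Hence $\mathbb E\varrho(T)^{-1}\le C\Theta^A(1+\Delta/t_0)$. It follows that, for any nonnegative $\zeta\lesssim\kappa^{-1/2}$,

$$
\mathbb E\{\mathcal K(T)\zeta\}\le C\Theta^A\kappa^{-1/2}(1+\Delta/t_0). \tag{23}
$$

To see this, note that $(\|T\|+\sqrt d)\zeta\lesssim\kappa^{-1/2}$, and split according to whether this variable exceeds $\Theta^{A+1}\kappa^{-1/2}$. Where it does, use $\varrho^{-1}\le\sqrt\kappa$ and a sufficiently high moment.

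*Step 3: the Stein identity.* In this step drop the tildes, redefine $r_l=0$ for $l\in\mathcal H$, and put $s_l=e_l+r_l$. Thus $S=\sum_ls_l$, and every $r_l$ is centered. Let
$$\Phi(P,s)=\Psi(P)^\top\nabla F\{\Psi(P)s\},\qquad \mathcal M=\Psi(\mathcal V)^\top\nabla^2F(T)\Psi(\mathcal V).$$
Then $T^\top\nabla F(T)=S^\top\Phi(\mathcal V,S)$. The function $\Phi$ is Lipschitz in $P$ with constant $C\Theta(1+\|s\|)$. By (22),

$$
\|\Phi(\mathcal V,S-y)-\Phi(\mathcal V,S-y')-\mathcal M(y'-y)\|\le C\mathcal K(T)\|y-y'\|(\|y\|+\|y'\|). \tag{24}
$$

We use two cancellations. First, $S-r_l-e_{li}$ is the sum of the other $e_{li'}$ and the contributions of the other families, and $\mathcal V$ depends only on the abilities. Conditional independence gives
$$\mathbb E\,e_{li}^\top\Phi(\mathcal V,S-r_l-e_{li})=0.$$
Second, $\mathcal V-(h_l-\mathbb Eh_l)$ and $S-s_l$ are independent of family $l$. The Lipschitz property and (18) give
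$$|\mathbb E\,r_l^\top\Phi(\mathcal V,S-s_l)|\le C\Theta^A\kappa^{-1/2}w_l^2.$$

Apply (24) to the term $r_l$ with $(y,y')=(0,s_l)$. Apply it to the term $e_l$ with $(0,r_l)$, and then to each $e_{li}$ with $(r_l,r_l+e_{li})$. Summing over the families gives
$$
|\mathbb E\,T^\top\nabla F(T)-\mathbb E\,\mathrm{tr}(\mathcal M\hat{\mathcal V})|\le C\Theta^A\kappa^{-1/2}+C\,\mathbb E\{\mathcal K(T)\zeta\},
$$
where
$$
\begin{aligned}
\hat{\mathcal V}&=\sum_l\Big(\sum_ie_{li}e_{li}^\top+e_lr_l^\top+r_ls_l^\top\Big),\\
\zeta&=\sum_l\Big\{\|r_l\|(\|e_l\|+\|r_l\|)^2+\sum_i\|e_{li}\|^2(\|r_l\|+\|e_{li}\|)\Big\}.
\end{aligned}
$$
By (17) and (18), $\zeta\lesssim\kappa^{-1/2}$, so (23) applies.

Since $\mathbb E\hat{\mathcal V}=\mathrm{cov}(S)=I$,
$$
\hat{\mathcal V}-\mathcal V=\sum_{l,i}\{e_{li}e_{li}^\top-\mathbb E(e_{li}e_{li}^\top\mid v_l)\}+\sum_l\{e_lr_l^\top+r_ls_l^\top-\mathbb E(e_lr_l^\top+r_ls_l^\top)\}.
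$$
Both sums are martingale sums. By (T1), (17) and (18),
$$\hat{\mathcal V}-\mathcal V\lesssim\Big(\sum_{l,i}w_{li}^4+\kappa^{-1}\sum_lw_l^2\Big)^{1/2}\lesssim\kappa^{-1/2}.$$
Moreover, $\mathrm{tr}(\mathcal M\mathcal V)=\mathrm{tr}\nabla^2F(T)$ unless $\|\mathcal V-I\|>1/2$. That event has probability at most $C/\kappa$, so it contributes at most $C\Theta^A\kappa^{-1/2}$ by Cauchy–Schwarz. We conclude that
$$|\mathbb Eg_{t_0}(T)|\le C\Theta^A\kappa^{-1/2}(1+\Delta/t_0).$$

*Step 4: removal of the smoothing.* Take $Z$ independent of $T$. The last display bounds $d_c(\sqrt{1-t_0^2}\,T+t_0Z)$, and this vector is within $C\Theta^At_0$ of $T$ with high probability. By (T3),
$$\Delta\le C\Theta^A\{t_0+\kappa^{-1/2}(1+\Delta/t_0)\}.$$
With the constants of this display, choose $t_0=2C\Theta^A\kappa^{-1/2}$. The term in $\Delta$ on the right becomes $\Delta/2$, which gives the required bound. Averaging over $\mathcal F$ and using $\mathbb P(\mathcal G^c)\le C/\kappa$ proves (a).

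**Part (b).** Take $K=J=1$, $p=0$, $\omega^*=(m,\Omega,\phi)=(0,1,1)$ and all $n_l=n_0$. Then $\kappa=N$. Fix a large $N$ and let $n_0\to\infty$. By Lemma 5, outside an event of probability $C/N$, the score vanishes at $\hat\omega$ and $\hat H\succeq V/2$. We work outside that event. In particular, $\hat H_{\phi\phi}\ge cn_0$.

Lemma 2(a) gives $Q_l(\hat\delta)=O_p(1)$. By (9), each posterior under $\hat\omega$ concentrates at $v_l$ at rate $n_0^{-1/2}$ in every moment. The score equations for $(m,\Omega)$ therefore give
$$\hat m=\bar v+o_p(1),\qquad \hat\Omega=\Omega_N+o_p(1),\qquad N\Omega_N=\sum_l(v_l-\bar v)^2\sim\chi^2_{N-1}.$$

In the directions $m$ and $\Omega$ we have $G\epsilon=0$, so derivatives of $q$ involve only the Gaussian density. They have posterior standard deviation $O_p(n_0^{-1/2})$. By (12), the derivative in the direction $\phi$ has posterior standard deviation $O_p(n_0^{1/2})$. By (13), the $(m,\Omega)$ block of $\hat H$ is therefore $\mathrm{diag}\{N/\Omega_N,\,N/(2\Omega_N^2)\}+o_p(1)$, and its cross terms with $\phi$ are $O_p(1)$.

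By (T4), the $\Omega$ coordinate of $\hat H^{1/2}\hat\delta$ equals $\sqrt{N/2}\,(1-\Omega_N^{-1})+o_p(1)$. The limit inferior of the probability that this coordinate is nonpositive is thus at least
$$
\mathbb P(\chi^2_{N-1}\le N)-\frac CN\ge\frac12+\mathbb P(N-1<\chi^2_{N-1}\le N)-\frac CN\ge\frac12+\frac c{\sqrt N}.
$$
Here we used that the median of a chi-squared law is below its mean, and Stirling's formula. Taking $n_0$ large proves (b). ∎

## C Proof of Corollary 1

Take $\tau$ small. By Lemma 5, (21) and $\Psi(I)=I$, we have $V^{-1/2}\hat HV^{-1/2}\to_pI$, and $V^{1/2}\hat\delta$ is asymptotically standard normal conditionally on $\mathcal F$, uniformly on $\mathcal G$. Let $\dot\omega(\xi)$ be the Jacobian of $\xi\mapsto\omega$. When the score vanishes, $\hat H_\xi=\dot\omega(\hat\xi)^\top\hat H\dot\omega(\hat\xi)$.

(a) Write the coordinate as $g(\omega)$, and let $\|\cdot\|^*$ be the norm dual to $\|\cdot\|_*$. By (16) and the preceding paragraph, it suffices to prove

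$$
\|\nabla g(\omega)-\nabla g(\omega^*)\|^*\le C\Theta^AN^{-1/2}\|\nabla g(\omega^*)\|^*\qquad\text{when }\|\omega-\omega^*\|_*\le C\Theta^A, \tag{25}
$$

where constants may now depend on $\xi^*$. The form $\|\cdot\|_*^2$ is block diagonal in $(\Gamma,\Omega,\psi)$. Its $\Omega$ block is of exact order $N$, and its $\psi$ block is at least $cN$. Its $\Gamma$ block is the sum of the same form over the $K$ columns.

The coordinates $\phi_j$ and $b_1,\dots,b_K$ are linear in $\omega$. The coordinates $\lambda_{kk}$ and $\Sigma_{kk'}$ are smooth functions of $\Omega$ with nonzero gradient. So (25) holds for all of these.

An entry of $\beta$, or any other loading, has the form $y\,\Omega_{kk}^{\pm1/2}$, where $y$ is a coordinate of $\Gamma$ or $\psi$. Let $s$ be the dual norm of that coordinate. Then $\|\nabla g(\omega^*)\|^*\asymp s+|y^*|N^{-1/2}$. Also $|y-y^*|\le C\Theta^As$ and $\|\Omega-\Omega^*\|\le C\Theta^AN^{-1/2}$, which gives (25).

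It remains to treat $b_j=c_j+a_j^\top m$ for $j>K$. Let $s$ be the common dual norm of the coordinates of $m$. Then $\|\nabla g(\omega^*)\|^*\ge\|a_j^*\|s$, and the change in the gradient has dual norm at most
$$s\|a_j-a_j^*\|+CN^{-1/2}\|m-m^*\|\le C\Theta^AN^{-1/2}s.$$
Since $a_j^*\ne0$, (25) follows.

(b) The map $\omega(\xi)$ is affine in $(\beta,b,\phi)$ when $(\Lambda,\Sigma)$ is fixed. Theorem 1(a) therefore gives, for any family sizes,

$$
\dot\omega(\xi)(\hat\xi-\xi^*)=\hat\delta+O_p\{(N\kappa)^{-1/2}\},\qquad \xi\in\{\xi^*,\hat\xi\}. \tag{26}
$$

For bounded family sizes, $V-\mathcal I=\sum_{l\in\mathcal H}(h_l-\mathcal I_l)=O_p(R)=o_p(\kappa)$. By Proposition 1 and (T4), $\mathcal I^{1/2}\hat\delta\to_d\mathcal N(0,I_d)$. Since $\|\mathcal I\|=O(N)$, (26) gives the same limit for $\mathcal I^{1/2}\dot\omega(\xi^*)(\hat\xi-\xi^*)$. This vector differs from $\mathcal I_\xi^{1/2}(\hat\xi-\xi^*)$ by a deterministic orthogonal transformation.

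(c) Lemmas 2(b) and 3 give $\mathbb E\,\mathrm{tr}V=O(n)$, so $\|\hat H\|=O_p(n)$. By (26), the square root of the Wald statistic differs from $\|\hat H^{1/2}\hat\delta\|$ by $O_p[\{n/(N\kappa)\}^{1/2}]$. This proves the first assertion.

For the second, choose $\beta_{rk}^*\ne0$ and put $t=\hat\lambda_{kk}-\lambda_{kk}^*=O_p(N^{-1/2})$. By (20),
$$\hat B-B^*=O_p\{\lambda_{\min}(W)^{-1/2}\}=o_p(N^{-1}).$$
Since $B_{rk}=\beta_{rk}\lambda_{kk}$, the $B_{rk}$ coordinate of $\dot\omega(\hat\xi)(\hat\xi-\xi^*)$ equals
$$
\hat B_{rk}-B_{rk}^*+(\hat\beta_{rk}-\beta_{rk}^*)t=-\frac{\beta_{rk}^*}{\hat\lambda_{kk}}\,t^2+o_p(N^{-1}).
$$
The diagonal entry of $V$ for $\Omega_{kk}$ is $O(N)$, because each $h_l$ vanishes in that direction and each $\mathcal I_l$ is bounded there. The corresponding entry of $V^{-1}$ is thus at least $c/N$. By (a), $Nt^2$ is bounded away from zero in probability. By (20), the Wald statistic is then at least $\lambda_{\min}(W)N^{-2}$ divided by a variable that is $O_p(1)$. It therefore diverges in probability. ∎
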